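# Wavelet Conditional Renormalization of Critical φ⁴ Fields above the Upper Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The wavelet conditional renormalization group samples a field from coarse to fine scales, through the conditional probabilities of its wavelet coefficients. Marchand, Ozawa, Biroli and Mallat justified it by proving that a power-law spectrum yields well-conditioned wavelet covariances. This controls sampling only for Gaussian fields. We prove the non-Gaussian counterpart for the weakly coupled lattice $\varphi^4$ model with kinetic operator $(-\Delta)^{\zeta/2}$, in every dimension $d>2\zeta$. The exact wavelet conditional probabilities are strongly log-concave, uniformly in the scale, the system size and the coarse-grained field, up to and including the critical point. Conditional Langevin dynamics therefore has no critical slowing down. The result covers the nearest-neighbor model for $d\geq5$, long-range models in every dimension, and all compactly supported orthogonal wavelets.

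## I. Introduction

Local sampling algorithms become slow near a continuous phase transition, because fluctuations extend over all length scales. The renormalization group suggests a remedy: once larger scales are frozen, the fluctuations at one scale should no longer be critical. The wavelet conditional renormalization group (WC-RG) of Marchand, Ozawa, Biroli and Mallat [1] turns this idea into an algorithm. It draws the wavelet field $\overline\varphi_j$ at each scale $2^j$ from its conditional probability $\overline p_j(\overline\varphi_j|\varphi_j)$, given the coarse-grained field $\varphi_j$.

The theorem of Ref. [1] assumes a spectrum $c|k|^{-\zeta}$ and bounds the covariance eigenvalues of the normalized wavelet fields from above and below, uniformly in $j$. For an interacting field, this does not exclude a multimodal conditional probability. Ref. [1] leaves a proof of fast conditional mixing as an open problem.

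Later work extended the covariance estimate to all scales jointly [2]. Guth, Lempereur, Bruna and Mallat [3] identified conditional strong log-concavity as the property which gives sampling guarantees. They proved it for the highest frequency band, where the energy is explicit, and appealed to self-similarity at coarser scales. Numerical evidence is given in Refs. [1,4,5].

In mathematical physics, Gawędzki and Kupiainen [6] controlled the block-spin flow of the weakly coupled model by expansions which treat small and large fields separately. Bauerschmidt and Bodineau [7] proved convexity at all scales for hierarchical models. They singled out convexity at large fields as the main obstacle on the ordinary lattice. Bauerschmidt and Dagallier [9] used the Ding–Song–Sun inequality [8] to bound the log-Sobolev constant of the unconditioned measure, which necessarily degenerates at the critical point.

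This paper proves conditional strong log-concavity at all scales on the ordinary lattice, at weak coupling and throughout the range $d>2\zeta$. No spectrum, self-similarity or energy Ansatz is assumed, and no noise is added to the coarse-grained field. To our knowledge, it is the first such result at the critical point of a non-hierarchical $\varphi^4$ model.

### A. A Brief Introduction to the Proof

We write the Hessian of a coarse-grained energy as the value of a linear-quadratic control problem, along the Föllmer process of the Polchinski flow [10]. Without conditioning, the Ding–Song–Sun inequality bounds this value, as in Ref. [9]. Conditioning imposes an extensive number of linear constraints and destroys ferromagnetism. Three steps overcome this difficulty.

1. The fourth derivative of the renormalized potential along a line has a simple upper bound. This gives nearly scale-optimal bounds on third derivatives, for fields of any amplitude.
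2. These bounds and an entropy estimate show that a *bounded* number of constraints hardly changes the control problem.
3. The IMS localization formula of Schrödinger operator theory [12] applies to the control problem. It reduces the system to boxes, each with a bounded number of constraints.

Section II defines the model. Section III states the theorem and its consequences, and Sec. IV discusses its limits. The proof is in Apps. A–E.

## II. Wavelets and the φ⁴ Model

### A. Wavelet Fields

Let $\Lambda=(\mathbb Z/L\mathbb Z)^d$ with $L=2^J$, and let $K=(-\Delta)^{\zeta/2}$ with $0<\zeta\le2$, where $\Delta$ is the lattice Laplacian. The off-diagonal entries of $K$ are nonpositive, $K\mathbf 1=0$, and $\widehat K(k)\asymp|k|^\zeta$.

Let $G$ and $\overline G$ be the low-pass and high-pass operators of a separable orthogonal wavelet transform with finite filters, so that $G^TG+\overline G^T\overline G=Id$. There is $C_G\ge1$, independent of $j$ and $L$, such that
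$$Id-(G^j)^TG^j\le C_G2^{j\zeta}K .$$
For $\zeta=2$, this follows from the Poincaré inequality on cubes of side $O(2^j)$, because the projection $(G^j)^TG^j$ has range $O(2^j)$ and preserves constants. The case $\zeta<2$ follows by operator monotonicity of the power $\zeta/2$. By duality,
$$f^TK^{-1}f\le C_G2^{j\zeta}\|f\|^2\quad\text{if }G^jf=0. \tag{1}$$

### B. The φ⁴ Model

The microscopic field has density $p_0\propto e^{-E_0}$, where $g>0$ and
$$E_0(\varphi_0)=\tfrac12\varphi_0^TK\varphi_0+\sum_{x\in\Lambda}\Big(\frac g4\varphi_0(x)^4+\frac\nu2\varphi_0(x)^2\Big).$$
We write $S_\nu$ for its covariance and $\chi_L(\nu)=\sum_xS_\nu(0,x)$ for its susceptibility. The critical point is
$$\nu_c=\inf\{\nu:\ \sup_L\chi_L(\nu)<\infty\}.$$
We take $\nu=\nu_c+t$ with $0\le t\le1$. For $1\le j\le J$, the normalized fields are
$$\varphi_j=a_j^{-1}G^j\varphi_0,\qquad \overline\varphi_j=a_j^{-1}\overline GG^{j-1}\varphi_0,\qquad a_j^2=\frac1{2^{-j\zeta}+t}.$$
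At $t=0$ this is, up to a constant, the normalization of Ref. [1].

## III. Conditional Convexity and Absence of Critical Slowing Down

### A. Convexity at All Scales

For $\nu<0$, the elementary bound $\nabla^2E_0\ge K+\nu$ gives conditional convexity only while $2^{j\zeta}\lesssim|\nu|^{-1}$. The following theorem has no restriction on the scale.

**Theorem III.1.** *Let $0<\zeta\le2$ and $d>2\zeta$. There is $g_0>0$, depending only on $d$, $\zeta$ and the wavelet, such that the following holds for $0<g\le g_0$ and $0\le t\le1$.*

*(i) For all $L$, all $1\le j\le J$ and all values of $\varphi_j$ and $\overline\varphi_j$,*
$$-\nabla^2_{\overline\varphi_j}\log\overline p_j(\overline\varphi_j|\varphi_j)\ \ge\ A\,Id,\qquad A=\frac1{64\,C_G}. \tag{2}$$

*(ii) For all $L$ and $j$, $\mathrm{Cov}(\overline\varphi_j)\le4C_G\,Id$. Suppose also that the one-dimensional low-pass filter has no zero in $[-\pi/2,\pi/2]$. If $t>0$ and $L\ge L_0(g,t)$, then $\mathrm{Cov}(\overline\varphi_j)\ge A'\,Id$ for all $j$, where $A'>0$ depends only on $d$, $\zeta$ and the wavelet.*

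Part (ii) is the conclusion of the theorem of Ref. [1], derived here from the microscopic energy, with constants that stay fixed as $t\downarrow0$. It shows that $a_j$ is the correct normalization. Part (i) is the main result. It controls the whole conditional density, including for coarse-grained fields of arbitrarily large amplitude.

### B. Langevin Dynamics and Gradient Descent

The Bakry–Émery criterion [13] turns Eq. (2) into a mixing estimate.

**Corollary III.1.** *Under the hypotheses of Theorem III.1, fix any $\varphi_j$. The law $q_\tau$ of the dynamics $d\overline\varphi_j=\nabla\log\overline p_j\,d\tau+\sqrt2\,dW$ satisfies*
$$D_{\rm KL}(q_\tau\|\overline p_j)\le e^{-2A\tau}D_{\rm KL}(q_0\|\overline p_j).$$
*Moreover, $\mathrm{Var}_{\overline p_j}(F)\le A^{-1}\langle\|\nabla F\|^2\rangle_{\overline p_j}$ for every smooth $F$.*

By contrast, Langevin dynamics on $\varphi_0$ has relaxation time at least $\chi_L(\nu)$, which diverges at $\nu_c$.

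Ref. [1] also considers the likelihood Hessian $\langle\mathrm{Cov}(\overline U_j)_{\overline p_j}\rangle$ of a vector of potentials $\overline U_j$. At the exact conditional law, the corollary bounds it by $A^{-1}\langle\nabla\overline U_j\nabla\overline U_j^T\rangle$. For a fixed number of Lipschitz local potentials and quadratic wavelet interactions, its largest eigenvalue per site thus remains bounded at the critical point.

## IV. Conclusions and Discussions

At weak coupling and above the upper critical dimension, wavelet fields are fast degrees of freedom in a strong sense: their conditional energies are uniformly convex.

The theorem does not cover $d\le2\zeta$ or strong coupling. In particular, the two-dimensional nearest-neighbor model simulated in Ref. [1] remains open, whereas two-dimensional models with $\zeta<1$ are covered. The theorem concerns exact conditional probabilities and continuous-time dynamics. It does not bound the error of a parametric Ansatz, or the smallest eigenvalue of the corresponding likelihood Hessian.

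## Appendix A: Correlation Bounds

Between matrices, $\le$ compares quadratic forms and $\preceq$ compares entries. We write $|f|$ for the vector of absolute values, and $\|\cdot\|$ for the Euclidean or operator norm. Set
$$D=d/\zeta>2,\qquad\gamma=\tfrac18\min(D-2,1),\qquad\beta=\tfrac12+\gamma,\qquad\varepsilon=\gamma/4 .$$
Constants $C$ depend only on $d$, $\zeta$ and the wavelet, and on any subscript shown. The coupling $g$ is taken small in terms of these constants. All horizons $r$ satisfy $r\le4C_GL^\zeta$.

### 1. Known inequalities

A *local model* is an energy on $\mathbb R^B$, with $B\subset\Lambda$, of the form
$$U(\varphi)=\tfrac12\varphi^TK_B\varphi+\sum_{x\in B}\big(\tfrac g4\varphi_x^4+\tfrac\nu2\varphi_x^2-h_x\varphi_x\big).$$
Here $K_B$ is the restriction of $K$, and $h$ is arbitrary. Its Hessian is $H(\varphi)=K_B+\nu+3g\,\mathrm{diag}(\varphi^2)$. All estimates are uniform over local models.

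Let $\mu_{r,z}\propto e^{-U(\varphi)-\|\varphi-z\|^2/2r}$, with covariance $\Sigma_r(z)$, and let $S^r=S_{\nu+1/r}$. We use three published results.

* **(I1)** $0\preceq\Sigma_r(z)\preceq S^r$ on $B$. This combines the FKG and Ding–Song–Sun inequalities [9, Prop. 2.4] with Griffiths' monotonicity in the couplings.
* **(I2)** In zero field, the connected four-point function satisfies $0\ge u_4(x_1,\dots,x_4)\ge-6g\sum_y\prod_iS_\nu(x_i,y)$. These are the Lebowitz and first skeleton inequalities [14].
* **(I3)** $\widehat S_\nu(k)\le1/\widehat K(k)$ for $k\ne0$. This is the infrared bound [15]. For $\zeta<2$ the couplings are positive mixtures of the kernels $(s-\Delta)^{-1}$, and are thus reflection positive.

### 2. Susceptibility

**Lemma A.1.** *There is $\alpha=Cg$ such that $-\alpha\le\nu_c\le0$ and, for $s>0$,*
$$\chi_L(\nu_c+s)\le(1+\alpha)/s,\qquad\lim_{L\to\infty}\chi_L(\nu_c+s)\ge1/s .$$

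*Proof.* We first show that $\chi_L\le\chi_{2L}$, using the duplicate variables of Ellis and Monroe [16]. An Ising analogue is in Ref. [17].

It suffices to double one period at a time. Let $x^*$ be the translate of $x$ by the old period, and let $K^\pm(x,y)=K(x,y)\pm K(x,y^*)$ on a fundamental domain. On the doubled torus, the fields $\psi',q'=(\varphi_x\pm\varphi_{x^*})/\sqrt2$ have kinetic operators $K^+$ and $K^-$. The normalized sum $\psi$ and difference $q$ of two independent copies on the smaller torus both have operator $K^+$. Put
$$\psi,\psi'=(A_1\mp A_2)/\sqrt2,\qquad q,q'=(A_3\pm A_4)/\sqrt2 .$$
Up to single-site terms which are even in each $A_i$, minus the total energy consists of ferromagnetic pair terms, the term $\frac12A_3^T(K^--K^+)A_4$, and $\frac{3g}2\sum_xA_1A_2A_3A_4$. All coefficients are nonnegative. Expanding the exponential shows that all moments are nonnegative. Hence
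$$\big\langle(\textstyle\sum\psi')^2-(\sum\psi)^2\big\rangle=2\big\langle\sum A_1\sum A_2\big\rangle\ge0 ,$$
and $\chi_L$ increases to a limit $\chi$.

The rest is the classical bubble argument [18]. Convexity gives $\nu_c\le0$. Integration by parts and (I2) give $1\le(\nu+3gS_\nu(0,0))\chi_L$, while (I3) gives $S_\nu(0,0)\le C+\chi_L/L^d$. Letting $L\to\infty$ for $\nu>\nu_c$ proves $\nu_c\ge-Cg$.

Next, (I2) and (I3) give
$$1-3g\big(C+\chi_L^2/L^d\big)\le\partial_\nu(1/\chi_L)\le1,$$
because $L^{-d}\sum_{k\neq0}\widehat K(k)^{-2}\le C$ when $d>2\zeta$. Thus $1/\chi$ is 1-Lipschitz, vanishes at $\nu_c$, and has slope at least $1-Cg$ above $\nu_c$. ∎

### 3. Dominating kernels

Let $W$ be a standard Brownian motion and $U_r(z)=-\log\mathbb Ee^{-U(z+W_r)}$. By (I1) and Lemma A.1,
$$R_r:=\nabla^2U_r=\frac1r-\frac{\Sigma_r}{r^2},\qquad-\frac\alpha r\le R_r\le\frac1r. \tag{A1}$$
For $0\le r'\le r$, define the nonnegative convolution kernel
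$$\Pi_{r,r'}=\exp\int_{r'}^r\Big(\frac{S^\rho}{\rho^2}-\frac1\rho\Big)d\rho .$$
Its row sums are at most $(r/r')^\alpha$. They are also at most 2 if $r\le1$, because convexity gives $S^\rho\le(1/\rho-\alpha)^{-1}$ for $\rho\le1$.

Let $z_\tau$ be any continuous path. By (I1), the solution of $\partial_\tau\Phi_{\sigma,\tau}=-R_{r-\tau}(z_\tau)\Phi_{\sigma,\tau}$ with $\Phi_{\sigma,\sigma}=Id$ satisfies
$$0\preceq\Phi_{\sigma,\tau}\preceq\Pi_{r-\sigma,r-\tau}. \tag{A2}$$

For $r\ge1$ we use the norm
$$\|f\|_{(r)}=\inf\{\|f_1\|_4+r^{-\beta}\|f_2\|_2:\ f=f_1+f_2\}.$$
It is monotone in $|f|$, it is at most $r^{-\beta}\|f\|$, and $\|f\|_{(1)}=\|f\|_4$.

**Lemma A.2.** *Let $1\le r'\le r$, $M=r/r'$ and $0\preceq\Phi\preceq\Pi_{r,r'}$.*

*(a) $\|\Phi f\|_{(r')}\le CM^\alpha\|f\|_{(r)}$.*

*(b) $\Phi=\Phi^\flat+\Phi^\sharp$ with nonnegative terms. The row and column sums of $\Phi^\flat$ are at most $CM^{-7/8}$, and the entries of $\Phi^\sharp$ are at most $CM^\alpha r'^{-D}$.*

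*(c) For $n\ge1$, $\sum_{|x|>nr^{1/\zeta}}S^r(0,x)\le Cr^{1+2\alpha}n^{-\zeta}$.*

*Proof.* (a) Use Lemma A.1 for $\rho\le1/\widehat K(k)$ and (I3) for larger $\rho$. This gives
$$\widehat\Pi_{r,r'}\le CM^\alpha\big[(1+r\widehat K)^{-1}+M^{-1}\big].$$
Split the multiplier accordingly. By Hausdorff–Young, the first part has $\ell^2\to\ell^4$ norm at most $CM^\alpha r^{-\beta}$, since $4\beta<\min(4,D)$. The second has $\ell^2$ norm at most $CM^{\alpha-1}$, and $r'^{-\beta}M^{-1}\le r^{-\beta}$. This handles $f_2$, and the row-sum bound handles $f_1$.

(b) Write $\Pi_{r,r'}=M^{-1}\sum_nF^n/n!$ with $F=\int_{r'}^r\rho^{-2}S^\rho d\rho$. We have $\widehat F(0)\le(1+\alpha)\log M$ and $0\le\widehat F\le1/(r'\widehat K)$. The terms $n\le D$ have mass at most $CM^{-1}(1+\log M)^D$. The remainder has Fourier transform at most $CM^\alpha\min(1,(r'\widehat K)^{-\lfloor D\rfloor-1})$, whose average over $k$ is at most $CM^\alpha r'^{-D}$. Split each entry of $\Phi$ in the same proportions.

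(c) Let $\lambda_r=r^{-2}(\widehat S^r(0)-\widehat S^r(k))$, which tends to $\widehat K(k)$ as $r\to0$. By (I2), $\partial_rS^r\preceq r^{-2}(S^r)^2$. Summing against $1-\cos(k\cdot x)$ gives
$$\partial_r\lambda_r\le2\big(r^{-2}\widehat S^r(0)-r^{-1}\big)\lambda_r ,$$
so $\lambda_r\le Cr^{2\alpha}\widehat K(k)$. Average over the frequencies $2\pi i/L$, $0\le i<\lceil L/\ell\rceil$, along one axis. The average of $1-\cos(k\cdot x)$ is at least $1/2$ when that coordinate of $x$ has modulus at least $\ell$. Take $\ell$ of order $nr^{1/\zeta}$ and sum over the axes. ∎

## Appendix B: The Control Problem

Let $N\subset\mathbb R^B$ be a subspace, $Q$ the orthogonal projection on $N$, and $P=Id-Q$. Set
$$U^N_r(z)=-\log\mathbb Ee^{-U(z+QW_r)} .$$
Let $(Z_\tau)_{\tau\le r}$ be the process $z+QW_\tau$ reweighted by $e^{-U(Z_r)}$, with its filtration $\mathcal F_\tau$. It is a Markov diffusion with drift $-Q\nabla U_\rho^N$ [10]. From now on, $\rho=r-\tau$ denotes the remaining horizon.

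A *control* is an adapted $\mathbb R^B$-valued process $v$ whose supremum has all moments. It need not take values in $N$. We set $u_\tau=f+\int_0^\tau v$ and
$$\mathcal E(f,v)=\mathbb E\Big[u_r^TH(Z_r)u_r+\int_0^r\|v_\tau\|^2d\tau\Big].$$

**Lemma B.1.** *For each $f$, some control satisfies $f^T\nabla^2U^N_r(z)f=\mathcal E(f,v)$.*

*Proof.* The matrix
$$A_\tau=\nabla^2U_\rho^N(Z_\tau)=\mathbb E[H(Z_r)|\mathcal F_\tau]-\mathrm{Cov}(\nabla U(Z_r)|\mathcal F_\tau)$$
has a supremum with all moments. Differentiating the equation $2\partial_rU_r^N=\mathrm{Tr}\,Q\nabla^2U^N_r-\|Q\nabla U_r^N\|^2$ shows that $A$ has drift $AQA$.

The matrix $QAQ$ is bounded below by a constant, which may depend on $B$. For $\rho\le1$ this follows from convexity. For $\rho\ge1$ it follows from the Holley–Stroock bound on covariances [13], since $U$ is a bounded perturbation of a uniformly convex function. Hence the feedback $v=-QAu$ is a control. For this choice, $u^TAu+\int\|v\|^2$ is a martingale. ∎

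We also need the stochastic Riccati equation [11]. A *Riccati process* with terminal value $H$ is a continuous adapted symmetric matrix process $\mathsf R$ such that $\mathsf R_r=H$ and $\mathsf R_\tau-\int_0^\tau\mathsf R^2$ is a martingale. We require it to be bounded below by a constant, and its supremum to have all moments. Its propagator solves $\partial_\tau\Phi_{\sigma,\tau}=-\mathsf R_\tau\Phi_{\sigma,\tau}$.

Itô's formula shows that $\mathsf R_\tau\Phi_{0,\tau}$ is a martingale, and that
$$\mathcal E(f,v)=f^T\mathsf R_0f+\mathbb E\int_0^r\|v+\mathsf Ru\|^2d\tau, \tag{B1}$$
$$\mathsf R_0=\mathbb E[H\Phi_{0,r}],\qquad\mathbb E\,\Phi_{0,r}=Id-r\mathsf R_0 . \tag{B2}$$
The control $v=-f/r$ gives $\mathsf R_0\le1/r$.

**Lemma B.2.** *(a) Let $H\ge-a$ be bounded, or equal to $H(Z_r)$. If $ar<1$, there is a unique Riccati process, and $\mathsf R\ge-a/(1-ar)$.*

*(b) If $H=H(Z_1)$ and $r=1$, then $\Phi_{\sigma,\tau}\succeq0$ has row and column sums at most 2. Moreover,*
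$$\Big\|\Big(\mathbb E\big[gZ_1(x)^2(\Phi_{0,1}|f|)_x^2\big]^{1/2}\Big)_x\Big\|_p\le C\|f\|_p,\qquad p=4,\infty. \tag{B3}$$

*Proof.* (a) For bounded $H$, Picard iteration gives a solution on a short final interval. Equation (B1) and $r\int\|v\|^2\ge\|u_r-f\|^2$ give $-a/(1-ar)\le\mathsf R_\tau\le\mathbb E[H|\mathcal F_\tau]$, so the solution extends to $[0,r]$. Any two Riccati processes satisfy
$$\mathsf R_\tau-\mathsf R'_\tau=\mathbb E[\Phi_{\tau,r}^T(H-H')\Phi'_{\tau,r}|\mathcal F_\tau],$$
with bounded propagators. This proves uniqueness. With Doob's inequality, it also proves convergence in every $L^p$ when $\varphi^2$ is replaced by $\min(\varphi^2,n)$ in $H$ and $n\to\infty$.

(b) For truncated $H$ and large $c$, the matrix $F=c-\mathsf R$ solves
$$F_\tau=\mathbb E\Big[e^{-2c(1-\tau)}(c-H)+\int_\tau^1e^{-2c(\sigma-\tau)}(F_\sigma^2+c^2)\,d\sigma\Big|\mathcal F_\tau\Big].$$
Picard iteration on successive short intervals preserves $F\succeq0$. Thus $\mathsf R$ has nonpositive off-diagonal entries, also in the limit, and $\Phi\succeq0$.

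Since $H\mathbf 1\succeq-\alpha\mathbf 1$, the transpose of Eq. (B2) gives $\mathsf R_0\mathbf 1\succeq-2\alpha\mathbf 1$. The same holds at every time, which bounds the row and column sums by $e^{2\alpha}$.

Finally, $(\Phi|f|)^2\preceq2\Phi f^2$. By Eq. (B2), the matrix $\mathbb E[3g\,\mathrm{diag}(Z_1^2)\Phi_{0,1}]$ equals $Id-(1+\nu+K_B)\mathbb E\Phi_{0,1}$, which is bounded on $\ell^{p/2}$. ∎

When the Riccati process with terminal value $H(Z_r)$ exists, we write $R^N_r(z)$ for its initial value and $\Phi^N$ for its propagator. The Markov property gives $\mathsf R_\tau=R^N_\rho(Z_\tau)$. Lemma B.1 and Eq. (B1) give
$$\nabla^2U_r^N\ge R_r^N. \tag{B4}$$
For $N=\mathbb R^B$ we have $R^N_r=R_r$.

## Appendix C: Third Derivatives

Let $T_r=\nabla^3U_r$, and let $T_r[f]$ be the matrix $T_r(f,\cdot,\cdot)$.

**Proposition C.1.** *For $r\ge1$, uniformly in $z$,*
$$|T_r(f,f',b)|\le C\sqrt g\,r^{-1/2+\varepsilon}\|f\|_{(r)}\|f'\|_{(r)}\|b\|, \tag{C1}$$
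$$\|T_r[f]\|_{\rm HS}\le C\sqrt g\,r^{-3/2-\gamma}\|f\|. \tag{C2}$$

*Proof.* Take $N=\mathbb R^B$ and write $f_i^\tau=\Phi_{0,\tau}f_i$. Differentiate $2\partial_rU_r=\Delta U_r-\|\nabla U_r\|^2$ three and four times, and apply Itô's formula along $Z$. This gives
$$T_r(f_1,f_2,f_3)=\mathbb E\,T_{r-\tau}(f_1^\tau,f_2^\tau,f_3^\tau), \tag{C3}$$
$$\nabla^4U_r(f_1,\dots,f_4)=\mathbb E\,\nabla^4U_{r-\tau}(f_1^\tau,\dots,f_4^\tau)-\sum\mathbb E\int_0^\tau\Theta^{ab}_\sigma\cdot\Theta^{cd}_\sigma\,d\sigma. \tag{C4}$$
Here $\Theta^{ab}_\sigma=T_{r-\sigma}(f_a^\sigma,f_b^\sigma,\cdot)$, and the sum runs over the three pairings. All local martingales involved are martingales, because derivatives of $U_\rho$ at $Z_\tau$ are polynomials in conditional moments of $Z_r$.

We also use the one-sided Landau–Glaeser inequality, which follows from Taylor's formula:
$$\psi'(0)^2\le4c\sup|\psi|\quad\text{if }\psi''\le c\text{ on }\mathbb R. \tag{C5}$$

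*Step 1: a diagonal bound.* When all $f_i$ equal $f$, the integrand in Eq. (C4) is a square. Taking $\tau=r$ gives
$$\nabla^4U_r(f,f,f,f)\le6g\|\Pi_{r,0}|f|\|_4^4\le Cgr^{4\alpha}\|f\|_{(r)}^4 .$$
Apply Eq. (C5) to $\psi(s)=f^TR_r(z+sf)f$ and use Eq. (A1):
$$|T_r(f,f,f)|\le C\sqrt g\,r^{-1/2+2\alpha}\|f\|_{(r)}^2\|f\|. \tag{C6}$$
Since $\|f\|_4^2\le\|f\|_\infty\|f\|$, polarization gives
$$|T_r(f_1,f_2,f_3)|\le C\sqrt g\,r^{-1/2+2\alpha}V\quad\text{if all }\|f_i\|_\infty\le1,\ \|f_i\|^2\le V. \tag{C7}$$

*Step 2: initial estimates.* Let $\kappa_3(r)$ and $\kappa_4(r)$ be the suprema over $z$ of the norms of $T_r$ and $\nabla^4U_r$, with one argument in $\ell^1$ and the others in $\ell^\infty$.

Take $r=1$. Since $T_0(f_1,f_2,f_3)=6g\sum_x\varphi_x(f_1f_2f_3)_x$, Eqs. (C3), (B3) and (A2) give
$$\|\Theta^{ab}_\sigma(y)\|_{L^2}\le C\sqrt g\,\|f_a\|_\infty\big(\Pi_{1-\sigma,0}\Pi_{1,0}|f_b|\big)_y .$$
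Thus $\kappa_3(1)\le C\sqrt g$, and Cauchy–Schwarz in Eq. (C4) gives $\kappa_4(1)\le Cg$. For $r\geq1$, taking $\tau=r-1$ now yields
$$\kappa_3(r)\le C\sqrt g\,r^{3\alpha},\qquad\kappa_4(r)\le r^{4\alpha}\Big(Cg+3\int_1^r\kappa_3^2\Big). \tag{C8}$$

*Step 3: decay of $\kappa_3$.* Let $\|h\|_\infty,\|h'\|_\infty\le1$, and let $e_x$ be a coordinate vector. Split $h=h_0+h_1$ and $h'=h_0'+h_1'$, where $h_0,h_0'$ are the restrictions to the ball of radius $nr^{1/\zeta}$ around $x$.

By (I1) and Lemma A.2(c), $|h_1^TR_re_x|\le Cr^{-1+2\alpha}n^{-\zeta}$ at every point, and likewise for $h_1'$. Equation (C5) therefore gives
$$|T_r(h_1,h',e_x)|+|T_r(h_0,h_1',e_x)|\le C\big(r^{-1+2\alpha}n^{-\zeta}\kappa_4(r)\big)^{1/2}.$$

For $T_r(h_0,h'_0,e_x)$, use Eq. (C3) down to the horizon $r'=r/M\geq1$, and split $\Phi e_x$ by Lemma A.2(b). The part $\Phi^\flat e_x$ contributes at most $CM^{2\alpha-7/8}\kappa_3(r')$. The vectors $\Phi h_0$, $\Phi h_0'$ and $r^D\Phi^\sharp e_x$ have entries bounded by $C_M$ and squared norms at most $C_Mn^dr^D$, so Eq. (C7) applies to them. Altogether,
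$$\kappa_3(r)\le CM^{2\alpha-7/8}\kappa_3(r/M)+C_M\sqrt g\,r^{-1/2+2\alpha}n^d+C\big(r^{-1+2\alpha}n^{-\zeta}\kappa_4(r)\big)^{1/2}.$$

Fix $M$ large and take $n=r^{\varepsilon/2d}$. Let $k(r)=\sup_{1\le s\le r}\kappa_3(s)s^{1/2-\varepsilon}/\sqrt g$. With Eq. (C8), we obtain
$$\kappa_3(r)r^{1/2-\varepsilon}/\sqrt g\le\tfrac14k(r)+C+Cr^{3\alpha-\varepsilon\zeta/4d}(1+k(r)).$$
For small $g$ and $r$ above a fixed constant, the right-hand side is at most $k(r)/2+C$. Smaller $r$ are covered by Eq. (C8). Hence
$$\kappa_3(r)\le C\sqrt g\,r^{-1/2+\varepsilon}.$$

*Step 4: proof of Eq. (C1).* By Schur's test, $T_r$ has norm at most $\kappa_3(r)$ on $\ell^\infty\times\ell^2\times\ell^2$. By polarization of Eq. (C6), it has norm at most $C\sqrt g\,r^{-1/2+\varepsilon-2\beta}$ on $\ell^2\times\ell^2\times\ell^2$. Multilinear Riesz–Thorin interpolation gives the bound $C\sqrt g\,r^{-1/2+\varepsilon}$ for the exponents $(4,4,2)$, and the same bound times $r^{-\beta}$ for $(4,2,2)$. These estimates together are Eq. (C1).

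*Step 5: proof of Eq. (C2).* Grothendieck's inequality [19], applied to $F^TF$, states that
$$\|FF'\|_{\rm HS}\le C\|F\|_{\infty\to2}\max_x\|F'(x,\cdot)\|$$
for any matrices $F,F'$. By Step 4, $\|T_r[f]\|_{\infty\to2}\le\kappa_3(r)\|f\|$.

Let $\omega(r)=\sup_{z,f}\|T_r[f]\|_{\rm HS}/\|f\|$. Taking $F'=Id$ gives $\omega\le C\kappa_3$. Next write $T_r[f]=\mathbb E\,\Phi^TT_{r/M}[\Phi f]\Phi$ and split both outer factors. We have $\|\Phi^\flat\|\le CM^{-7/8}$, and the rows of $\Phi^\sharp$ have norm at most $C_Mr^{-D/2}$. Hence
$$\omega(r)\le CM^{\alpha-7/4}\omega(r/M)+C_M\sqrt g\,r^{-(1+D)/2+\varepsilon}.$$
Both $7/4-\alpha$ and $(1+D)/2-\varepsilon$ exceed $3/2+\gamma$. Iterating with a large fixed $M$ proves Eq. (C2). ∎

## Appendix D: A Bounded Number of Constraints

Let $N$ have codimension at most $m$. Given $r$ and $z$, define the *center* $\tilde z$ by
$$Q\tilde z=Qz,\qquad\langle P\varphi\rangle_{\mu_{r,\tilde z}}=Pz .$$
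It exists, is unique and depends continuously on $(r,z)$, because the log-Laplace transform of $P\varphi$ is strictly convex and superlinear.

**Proposition D.1.** *If $g$ is small enough depending on $m$, then $R_r^N$ exists at every horizon. For $r\ge1$ and all $z$ and $f$,*
$$\|R^N_r(z)-R_r(\tilde z)\|\le\frac1{16r},\qquad\mathbb E\|\Phi_{0,r}^Nf\|^2\le4\|f\|^2. \tag{D1}$$

The second bound also holds for $r<1$, by Lemma B.2(a).

We argue by continuation from the hypothesis
$$(\mathrm H_r):\qquad R_s^N(z)\text{ exists and }R_s^N(z)\ge-\frac1{2s}\quad\text{for all }s\le r\text{ and all }z.$$
Lemma B.2(a) gives $(\mathrm H_1)$. We shall derive Eq. (D1) from $(\mathrm H_r)$. With Eq. (A1), it implies $R_r^N\ge-1/(4r)$. Lemma B.2(a), with this bounded matrix as terminal value, then gives $(\mathrm H_{3r/2})$. We may therefore assume $(\mathrm H_r)$ below.

### 1. Entropy of the conditioning

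Fix $y=Pz$. Let $p_s(z')$ be the density of $P\varphi$ at $y$ under $\mu_{s,z'}$. Up to a factor depending only on $s$, it equals
$$\exp\big(-\|y-Pz'\|^2/2s-U_s^N(y+Qz')+U_s(z')\big).$$
By Eq. (B4) and $(\mathrm H_r)$, it is log-concave in $y$.

Start the unconstrained process at $\tilde z$, and condition its final value to have projection $y$. The resulting Doob transform $Y$ satisfies
$$dY=(-\nabla U_\rho(Y)+b_\tau)\,d\tau+dW,\qquad b_\tau=\nabla\log p_\rho(Y_\tau).$$
By the formula for $p_s$, the process $y+QY$ is $Z$, and $PY$ is an independent Brownian bridge ending at $y$. In particular $Y_r=Z_r$. In this appendix we use the filtration of $Y$, in which martingales of $Z$ remain martingales.

**Lemma D.1.** *For $\tau<r$, $\ \mathbb E\int_0^\tau\|b\|^2\le C_m\big(1+\log\frac r{r-\tau}\big)$.*

*Proof.* Let $V=P\Sigma_\rho P$ on $N^\perp$, and
$$\Psi_\tau=\log p_\rho(Y_\tau)+\tfrac12\log\det V(Y_\tau).$$
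An isotropic log-concave law in dimension at most $m$ has density and fourth moments bounded by $C_m$ [20]. Its density at its mean is at least $(2\pi e)^{-m/2}$, by Jensen's inequality and the Gaussian entropy bound. Thus $\Psi_\tau\le C_m$, and $\Psi_0\ge-C_m$ because $Y_0$ is the center.

Let $F_x=V^{-1/2}(\partial_xV)V^{-1/2}$. Its entries are $\rho^{-1}\mathrm{Cov}(\xi_a\xi_{a'},\varphi_x)$, where $\xi$ is the standardized vector $P\varphi$. Since $\Sigma_\rho\le2\rho$, we get $\sum_x\|F_x\|_{\rm HS}^2\le C_m/\rho$.

Along the unconditioned process, $\Sigma_\rho$ has drift $-\Sigma_\rho^2/\rho^2$. The drift of $\Psi$ along $Y$ is therefore
$$\frac{\|b\|^2}2-\frac{\mathrm{Tr}(V^{-1}P\Sigma_\rho^2P)}{2\rho^2}-\frac14\sum_x\|F_x\|^2_{\rm HS}+\frac12\sum_xb_x\mathrm{Tr}F_x\ \ge\ \frac{\|b\|^2}4-\frac{C_m}\rho .$$
Integrate up to localizing stopping times and use monotone convergence. ∎

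### 2. Comparison of Hessians

Let $X=Y$ on $[0,r-1]$. Afterwards, let $X$ solve $dX=-\nabla U_\rho(X)d\tau+dW$ with the same $W$. Since $R_\rho\ge-2\alpha$ for $\rho\le1$, the difference $\eta=Y_r-X_r$ satisfies $\|\eta\|\le2\int_{r-1}^r\|b\|$. Cauchy–Schwarz on the intervals $2^{-i-1}\le\rho\le2^{-i}$, with Lemma D.1, gives
$$\mathbb E\|\eta\|^2\le C_m\log(2r). \tag{D2}$$

Let $\Phi$ be the propagator of $R_\rho(X_\tau)$, and set $\Xi_\tau=R^N_\rho(Z_\tau)-R_\rho(X_\tau)$. The drift of $R_\rho(X_\tau)$ is $R_\rho^2+\mathbf 1_{\tau<r-1}T_\rho[b_\tau]$. For $\sigma\le r-1$, Itô's formula gives
$$\Xi_\sigma=\mathbb E\Big[(\Phi_{\sigma,r}^N)^T\big(H(Y_r)-H(X_r)\big)\Phi_{\sigma,r}+\int_\sigma^{r-1}(\Phi^N_{\sigma,\tau})^TT_\rho[b_\tau]\Phi_{\sigma,\tau}\,d\tau\ \Big|\ \mathcal F_\sigma\Big]. \tag{D3}$$

We first bound the final unit interval. We have $H(Y_r)-H(X_r)=3g\,\mathrm{diag}(2Z_r\eta-\eta^2)$. For the first term, use Cauchy–Schwarz at each site, Eqs. (B3) and (A2), and Hölder's inequality with exponents $(4,2,4)$. For the second, use the row sums of both propagators. We obtain
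$$|f^T\Xi_{r-1}f'|\le C\sqrt g\,\big(1+\mathbb E[\|\eta\|^2|\mathcal F_{r-1}]\big)\|f\|_4\|f'\|_4. \tag{D4}$$

We next bound $\Phi^N$. For a matrix, let $\|\cdot\|_{(s)}$ denote its norm as a bilinear form for the vector norm $\|\cdot\|_{(s)}$. Define
$$\delta(r)=\sup_{1\le s\le r}\sup_z\|R_s^N(z)-R_s(\tilde z)\|_{(s)},$$
where $\tilde z$ is the center at horizon $s$. This is finite by $(\mathrm H_r)$.

Write $R_\rho^N(Z_\tau)=R_\rho(\tilde Z_\tau)+F_\tau$, where $\tilde Z_\tau$ is the center of $Z_\tau$. Then $\|F_\tau f\|_{(\rho)}\le\delta(\rho)\rho^{-2\beta}\|f\|_{(\rho)}$. Equation (A2) and Lemma A.2(a) apply along the path $\tilde Z$. Duhamel's formula and Gronwall's lemma give, for $\sigma\le\tau\le r-1$,
$$\|\Phi^N_{\sigma,\tau}f\|_{(r-\tau)}\le Cr^\alpha\Gamma(r)\|f\|_{(r-\sigma)},\qquad\Gamma(r)=\exp\Big(C\int_1^r\delta(s)s^{\alpha-2\beta}ds\Big).$$

Insert this bound into Eq. (D3), together with Lemmas A.2(a) and D.1 and Eqs. (C1), (D2) and (D4). For $\sigma\le r-1$ and $\alpha\le\varepsilon/4$, we get
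$$\mathbb E\|\Xi_\sigma\|_{(r-\sigma)}\le C_m\sqrt g\,\Gamma(r)\,r^{2\alpha+\varepsilon}\log(2r)\le C_m\sqrt g\,\Gamma(r)\,r^{2\varepsilon}.$$
The case $\sigma=0$, at each horizon $s\le r$, gives $\delta(s)\le C_m\sqrt g\,\Gamma(s)s^{2\varepsilon}$. Hence $-(1/\Gamma)'(s)\le C_m\sqrt g\,s^{-1-\gamma}$. Since $\Gamma(1)=1$, we have $\Gamma\le2$ for small $g$. In operator norm, this yields
$$\mathbb E\|\Xi_\sigma\|\le C_m\sqrt g\,r^{-1-\gamma}\quad\text{for }\sigma\le\min(r/2,r-1). \tag{D5}$$
The case $\sigma=0$ proves the first bound of Eq. (D1).

### 3. Mean square of the propagator

Let $u_\tau=\Phi^N_{0,\tau}f$, and let $q_\tau=R_\rho^N(Z_\tau)u_\tau$, which is a martingale. Suppose $r\ge2$. For $\tau\le r/2$ we have $\|u_\tau\|\le2\|f\|$ and $\|\Xi_\tau\|\le C/r$. Equation (D5) then gives $\mathbb E\|\Xi_\tau\|^2\le C_m\sqrt g\,r^{-2-\gamma}$.

Write $q=\Xi u+R_\rho(Y)u$ and observe that
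$$d\big(R_\rho(Y)u\big)=\big(T_\rho[b]-R_\rho\Xi\big)u\,d\tau+T_\rho[u]\,dW .$$
Equation (C1) gives $\|T_\rho[b]\|\le C\sqrt g\,r^{-3/2-\gamma}\|b\|$. With Lemma D.1 and Eq. (C2), we obtain
$$r^2\,\mathbb E\|q_{r/2}-q_0\|^2\le C_m\sqrt g\,r^{-\gamma}\|f\|^2. \tag{D6}$$

The process $\bar u=u-\rho q$ is a martingale, with $d\bar u=-\rho\,dq$ and $\|\bar u_0\|\le\frac54\|f\|$. Since $\partial_\tau u=(\bar u-u)/\rho$, the vector $u_\tau$ is an average, with deterministic weights, of $f$ and of earlier values of $\bar u$.

Let $\rho_i=2^{-i}r$ and $n_i=\max(\|f\|^2,\mathbb E\|\bar u_{r-\rho_i}\|^2)$. Then $\mathbb E\|u_{r-\rho_i}\|^2\le n_i$. While $\rho_i\ge2$, Eq. (D6) and the Markov property give
$$n_{i+1}\le\big(1+C_m\sqrt g\,\rho_i^{-\gamma}\big)n_i .$$
The sum of these $\rho_i^{-\gamma}$ is bounded, so $n_i\le2\|f\|^2$ for small $g$, up to the first $i$ with $\rho_i<2$. On the remaining interval, $\|u\|^2$ grows by a factor at most $\sqrt2\,e^{4\alpha}\le2$. This last estimate also covers $r<2$, and completes the proof of Proposition D.1. ∎

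## Appendix E: Proof of Theorem III.1

### 1. Conditional convexity

Take $B=\Lambda$, $U=E_0$, $N=\ker G^{j-1}$ and
$$r=\min(4C_G2^{j\zeta},1/t),\qquad\text{so that}\quad1\le r\le8C_Ga_j^2 .$$
Fix $z$ and $f$, and let $v$ be the control of Lemma B.1.

*Localization.* Let $\ell=nr^{1/\zeta}$. Choose a tent function $\theta\ge0$, supported in a cube of side at most $2\ell$, with $\|\theta\|=1$ and $\theta^T(-\Delta)\theta\le C\ell^{-2}$. If $2\ell\ge L$, take $\theta$ constant. By Jensen's inequality, $\vartheta:=\theta^TK\theta\le C\ell^{-\zeta}$. We fix the constant $n$ so that $8r\vartheta\le1/16$.

The translates $\theta_a$, $a\in\Lambda$, satisfy $\sum_a\theta_a^2=1$. With $c_{xy}=\sum_a\theta_a(x)\theta_a(y)\le1$, the IMS formula reads
$$\sum_a(\theta_au)^TH(\theta_au)-u^THu=\sum_{x\ne y}|K(x,y)|(1-c_{xy})u_xu_y\le\vartheta\|u\|^2 . \tag{E1}$$
The inequality holds because the middle kernel is nonnegative with row sums $\vartheta$. Therefore
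$$\mathcal E(f,v)\ge\sum_a\Big[\mathcal E(\theta_af,\theta_av)-\vartheta\,\mathbb E\|\theta_au_r\|^2\Big]. \tag{E2}$$

*Reduction to a box.* Let $B_a$ be the support of $\theta_a$, and $N_a=N\cap\mathbb R^{B_a}$. The codimension of $N_a$ in $\mathbb R^{B_a}$ is at most the number of rows of $G^{j-1}$ whose support meets $B_a$. Since $\ell\le Cn2^j$, this is bounded by a constant $m$ independent of $j$, $L$, $t$ and $g$. We choose $g_0$ so that Proposition D.1 holds for this $m$.

Decompose $Z=Z'+Z''$ along $N_a$ and its orthogonal complement, and condition on the whole path $Z''$. The restriction of $Z'_\tau+Z''_r$ to $B_a$ is then the process of App. B for the subspace $N_a$ and a local model on $B_a$. The external field of this model is determined by $Z_r''$ outside $B_a$. Almost surely, $\theta_av$ is a control for this conditional problem.

Let $w=\theta_av+R^{N_a}\theta_au$. Then
$$\theta_au_r=\Phi_{0,r}^{N_a}\theta_af+\int_0^r\Phi^{N_a}_{\tau,r}w_\tau\,d\tau .$$
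The second bound of Eq. (D1) and the Markov property give
$$\mathbb E\|\theta_au_r\|^2\le8\|\theta_af\|^2+8r\,\mathbb E\int_0^r\|w\|^2 .$$
After multiplication by $\vartheta$, the last term is absorbed by the integral in Eq. (B1). By the first bound of Eq. (D1) and Eq. (A1), the $a$-th term of Eq. (E2) is thus at least
$$\frac7{8r}\|\theta_af\|^2-\frac1{r^2}(\theta_af)^T\Sigma^a(\theta_af).$$
Here $\Sigma^a$ is an average of covariances of local models, so $0\preceq\Sigma^a\preceq S^r$.

*Summation.* The matrix $\widetilde\Sigma=\sum_a\theta_a\Sigma^a\theta_a$ also satisfies $0\preceq\widetilde\Sigma\preceq S^r$. Hence
$$f^T\widetilde\Sigma f\le\tfrac14\sum_{x,y}S^r(x,y)(f_x+f_y)^2=\tfrac12\widehat S^r(0)\|f\|^2+\tfrac12f^TS^rf .$$
Suppose now that $G^jf=0$. There are two cases.

* If $r=4C_G2^{j\zeta}$, then $\widehat S^r(0)\le(1+\alpha)r$. Moreover, (I3) and Eq. (1) give $f^TS^rf\le r\|f\|^2/4$.
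* If $r=1/t$, Lemma A.1 gives $\|S^r\|=\widehat S^r(0)\le(1+\alpha)r/2$.

In both cases $f^T\widetilde\Sigma f\le\frac34r\|f\|^2$. Therefore
$$f^T\nabla^2U_r^N(z)f\ge\frac{\|f\|^2}{8r}\quad\text{for all }z\text{ and all }f\in\ker G^j. \tag{E3}$$

Gaussian convolution along $N$ does not change integrals over translates of $N$. The density of $G^{j-1}\varphi_0$ is thus proportional to the integral of $e^{-U_r^N}$ over the corresponding translate. By Eq. (E3), the function
$$U^N_r(z)-\|\overline GG^{j-1}z\|^2/(16r)$$
is convex on each affine space where $G^jz$ is fixed. Marginals of log-concave functions are log-concave by Prékopa's theorem [21]. In normalized variables, the Hessian of $-\log\overline p_j$ is therefore at least $a_j^2/(8r)\ge1/(64C_G)$. This proves part (i).

### 2. Covariance bounds

For $f\in\ker G^j$, Eq. (1), (I3) and Lemma A.1 give
$$f^TS_\nu f\le\min(C_G2^{j\zeta},2/t)\|f\|^2\le4C_Ga_j^2\|f\|^2 ,$$
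which is the upper bound.

For the lower bound, let $r=1/t$. Take $L$ so large that $L^\zeta\ge r$ and $\chi:=\chi_L(\nu)\ge r/2$. Then $p_0$ is the measure $\mu_{r,0}$ of the model at $\nu_c$. Consider its control problem with $N=\mathbb R^\Lambda$, for which $\mathsf R_0=1/r-S_\nu/r^2$.

Given $(f,v)$, let $\bar u=\mathbb Eu_r$. Replacing $f$ by $f'$ and $v$ by $v+(f-f')/r$ preserves both $u_r$ and $\mathcal E(f,v)-\|\bar u-f\|^2/r$. Apply Eq. (B1) and optimize over $f'$. This gives
$$\mathcal E(f,v)+\frac{\|\bar u\|^2-\|\bar u-f\|^2}r\ge\bar u^TS_\nu^{-1}\bar u, \tag{E4}$$
with equality when $v=-\mathsf Ru$.

Take $f=\mathbf 1$ and $v=-\mathsf Ru$. Then $\bar u=(\chi/r)\mathbf 1$ by Eq. (B2), and $\mathbb E\|u_r\|^2\le4L^d$ by Eq. (D1). Multiply $(f,v)$ by $\cos(k\cdot x)$ and by $\sin(k\cdot x)$, apply Eq. (E4) to both, and add. Equation (E1) holds for these two multipliers with $\vartheta=\widehat K(k)$. We obtain
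$$\frac1{\widehat S_\nu(k)}\le\frac1\chi+\frac{4r^2}{\chi^2}\widehat K(k)\le2t+16\widehat K(k).$$

We conclude as in Ref. [1]. Let $f$ be in the range of $(G^{j-1})^T$. For $\|k\|_\infty\le2^{1-j}\pi$, the product $\prod_{i=0}^{j-2}2^{-d}|\widehat G(2^ik)|^2$ is bounded below uniformly in $j$, because the filter has no zero in $[-\pi/2,\pi/2]$. These frequencies therefore carry a fixed fraction of $\|f\|^2$. On them $\widehat S_\nu(k)\ge a_j^2/C$, so $f^TS_\nu f\ge A'a_j^2\|f\|^2$. This proves part (ii). ∎
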